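# ON ARMA DENSITIES AS FINITE MIXTURES OF AUTOREGRESSIVE DENSITIES

Claude

*Autonomous unpublished manuscript*

Key Words: ARMA densities; Autoregressive densities; Finite mixtures; Aggregation of time series; Unit fractions

## SUMMARY

Hart and Gray (1981) motivated ARMA densities by showing that a finite mixture of autoregressive densities has ARMA form. We determine which ARMA densities arise in this way. In particular, every strictly positive ARMA$(p,q)$ density with $q<p$ does. When complex coefficients are allowed, as they are by Hart and Gray, and no autoregressive root has multiplicity above two, components of order at most three suffice. Three cannot be replaced by two.

Real coefficients bring exactly one further obstruction. A real Gaussian ARMA$(p,q)$ process with $q<p$ has the law of a finite sum of independent real Gaussian autoregressions if and only if it is invertible and every real moving average root is accompanied by a real autoregressive root of the same sign nearer the unit circle.

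For a fixed denominator and $q<p$, $O(\log(1/\varepsilon))$ components with complex coefficients suffice, where $\varepsilon\le 1/2$ is the ratio of the minimum of the numerator to its maximum. A constant multiple of $\sqrt{\log(1/\varepsilon)}$ can be necessary, already for ARMA$(2,1)$ densities.

# CHAPTER I

# INTRODUCTION

## 1.1 Introduction

An ARMA density on $[-\pi,\pi]$ has the form

$$f=\frac{\sum_{v=-q}^{q}\beta_v e^{ivx}}{|1-\alpha_1e^{ix}-\dots-\alpha_pe^{ipx}|^2},\qquad \beta_{-v}=\bar\beta_v, \tag{1.1}$$

where $1-\alpha_1z-\dots-\alpha_pz^p$ has no zero in $|z|\le1$. It is autoregressive (AR) when $q=0$. Theorem 3.3 of Hart and Gray (1981) implies that mixing finitely many AR densities produces an ARMA density, and they offer this as a reason for using (1.1) in density estimation. This work asks how much of the ARMA class that reason accounts for. *Which ARMA densities are finite mixtures of AR densities?*

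Partial fractions do not answer the question, because the components may have poles which cancel in the sum. For example, with $y=2+\cos x$,

$$\frac1y-\frac1{y^2}+\frac1{y^3}=\frac1{y+1}+\frac1{y^3(y+1)}. \tag{1.2}$$

The negative coefficient on the left shows that this function is not a mixture of AR densities built from its own root. Nevertheless it is a mixture of an AR(1) and an AR(4). We shall see that such cancellations can be arranged for every strictly positive density with $q<p$.

Chapter II gives the characterization, with a constructive proof, and Chapter III gives its counterpart for real coefficients. Chapters IV and V concern the orders and the number of the components. We first describe two lines of earlier work.

## 1.2 Sums of Autoregressive Processes

Mixing densities corresponds to adding independent stationary processes. Granger and Morris (1976) used such sums to explain the occurrence of ARMA time series. They also raised the converse question of realizability, and treated it for prescribed components of low order, such as an AR(1) plus white noise. Piccolo (1988) gives a necessary condition for the decomposition of an ARMA process.

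More recently, Granados-Garcia et al. (2022) have modeled spectra by mixtures of AR(2) spectra. Soto-Vásquez et al. (2026) decompose an ARMA spectrum with simple autoregressive roots exactly, but their terms may be negative and need not be autoregressive. As probability densities, the AR(1) densities are the wrapped Cauchy laws, and the AR(2) densities are the family of Kato and Jones (2013). We know of no earlier necessary and sufficient condition in which the number and the orders of the components are left free.

## 1.3 Sums of Unit Fractions

Algebraically, we seek an Egyptian fraction expansion whose denominators are positive trigonometric polynomials. For ordinary polynomials, and without positivity, every proper rational function is a sum of reciprocals of polynomials (Epstein (2024)). The Euclidean algorithm, however, gives no control over the signs of the terms.

We borrow three ideas from the integer problem, for which see Erdős (1950) and Bloom and van Doorn (2026). These are the greedy step, the device of writing a multiple of the numerator as a sum of divisors of the denominator, and the bound on the growth of successive denominators. The new point is that a strongly damped greedy step preserves positivity and still creates enough divisors to finish the expansion.

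The argument of Chapter IV is related to the theorem of Hindmarsh (1968) that positivity of all $3\times3$ Pick matrices forces analyticity. Lemma 5.1 is a logarithmic variant of the classical estimates for Hilbert transforms of point masses (see Loomis (1946)). Both arguments are given in full.

# CHAPTER II

# THE EXISTENCE OF A MIXTURE REPRESENTATION

## 2.1 Definitions and Assumptions

(i) We put $z=e^{ix}$ and regard ARMA densities as rational functions of $z$. Unless it is called ordinary, a *polynomial* is a function $P=\sum_{|v|\le d}\hat P(v)z^v$ which is real on $|z|=1$. If $\hat P(d)\ne0$, its degree is $d$ and we write $\lambda(P)=|\hat P(d)|$. It is *positive* if $P>0$ on $|z|=1$. It is *even* if it is even in $x$, that is, if its coefficients are real. For $\rho\ge1$ we use the submultiplicative norm
$$\|P\|_\rho=\sum|\hat P(v)|\rho^{|v|}.$$

(ii) For $0<|a|<1$ let
$$L_a(z)=(1-a/z)(1-\bar az).$$
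By the Fejér–Riesz theorem, a positive polynomial of degree $d$ equals $\gamma L_{a_1}\cdots L_{a_d}$ with $\gamma>0$. We call $a_1,\dots,a_d$ its *roots*. Thus roots always lie inside the unit circle, and they are counted with multiplicity.

(iii) An *AR term* of order $d\ge0$ is the reciprocal of a positive polynomial of degree $d$. A density $f$ is a finite mixture of AR densities, or an *AR mixture*, exactly when it is a finite sum of AR terms. The least possible number of terms is denoted by $N(f)$.

(iv) An ARMA$(p,q)$ density is written $f=B/A$ as in (1.1), in lowest terms, with $\deg A=p$ and $\deg B=q$. It has a pole at $z=0$ if $q>p$. Otherwise $f_*$ denotes its value at $z=0$. Thus $f_*=0$ if $q<p$, and $f_*=\hat B(-p)/\hat A(-p)$ if $q=p$.

## 2.2 A Damped Division Algorithm

We begin with a bound for division with remainder.

**Lemma 2.1** Let $A$ and $B$ be polynomials of degrees $p>q\ge1$, and let $\rho\ge2\|B\|_1/\lambda(B)$. Then $A=QB+R$ for polynomials $Q$ and $R$ such that $\hat Q(0)=0$, $\deg R\le q$, and
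$$\|Q\|_\rho\le 2\|A\|_\rho/\lambda(B),\qquad \|R\|_\rho\le\|A\|_\rho .$$
If $A$ and $B$ are even, so are $Q$ and $R$.

Proof: It is enough to divide each monomial $z^v$ with these bounds, using conjugate formulas for $v$ and $-v$. For $|v|\le q$ take the quotient to be zero. For $v>q$ write
$$z^v=\hat B(q)^{-1}z^{v-q}B+E .$$
The exponents in $E$ lie between $v-2q$ and $v-1$, so their absolute values are less than $v$. Hence $\|E\|_\rho\le\rho^{v-1}\|B\|_1/\lambda(B)\le\rho^v/2$. Dividing $E$ by induction gives a remainder of norm at most $\rho^v/2$. The total quotient has no constant term and has norm at most $(\rho^{v-q}+\rho^v)/\lambda(B)$. The procedure preserves real coefficients. ∎

The next lemma removes $n$ small AR terms from $B/A$. The numerator scarcely changes, while the denominator acquires exponentially many roots.

**Lemma 2.2** Let $A$ and $B$ be positive polynomials of degrees $p>q\ge1$. Suppose $\eta>0$, $2\eta\le B\le1$ on the circle, $\lambda(B)\ge2\eta$, and $\rho\ge4p/\eta$. For $n\ge1$ put
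$$\tau=\frac{\eta}{8n\|A\|_\rho},\qquad s=\frac{\tau\lambda(A)}2 .$$
Then there are positive polynomials $C_0,\dots,C_{n-1}$ and $B_n$, with $\deg B_n=q$ and $\|B_n-B\|_1\le\eta$, such that
$$\frac BA=\sum_{k=0}^{n-1}\frac{\tau}{C_k}+\frac{B_n}{A_n},\qquad A_n=AC_0\cdots C_{n-1}. \tag{2.1}$$
The roots $a$ of $C_k$ satisfy
$$|a|<1/\rho,\qquad \Big|\sum a^2\Big|\le2,\qquad \sum|a|^2\ge2^ks^2. \tag{2.2}$$
If $A$ and $B$ are even, all these polynomials are even.

Proof: Start from $A_0=A$ and $B_0=B$. Given $A_k$ and $B_k$, write $A_k=Q_kB_k+R_k$ by Lemma 2.1 and set
$$C_k=1+\tau Q_k,\qquad A_{k+1}=A_kC_k,\qquad B_{k+1}=B_k-\tau R_k .$$
Then $B_k/A_k=\tau/C_k+B_{k+1}/A_{k+1}$, which gives (2.1).

We claim that for $k\le n$
$$\|A_k\|_\rho\le\Big(1+\frac1{2n}\Big)^k\|A\|_\rho\le2\|A\|_\rho,\qquad \|B_k-B\|_\rho\le\frac{k\eta}n .$$
If this holds for $k$, then $B_k$ has degree $q$ and
$$B_k\ge\eta,\qquad \eta\le\lambda(B_k)\le2,\qquad \|B_k\|_1\le2q+2\le2p. \tag{2.3}$$
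Lemma 2.1 therefore applies. It yields $\|\tau Q_k\|_\rho\le1/(2n)$ and $\|\tau R_k\|_\rho\le\eta/n$, which proves the claim for $k+1$.

In particular $|C_k-1|\le1/2$ on $1/\rho\le|z|\le\rho$. So $C_k$ is positive and its roots satisfy $|a|<1/\rho$. The coefficient of $z^{-2}$ in the Fourier series of $\log C_k$ is $-\frac12\sum a^2$. Since $|\log C_k|<1$ on the circle, the second assertion of (2.2) follows.

For the third, note that $\deg C_k=\deg A_k-q=2^k(p-q)$. Put $s_k=\tau\lambda(A_k)/2$, so that $s_0=s<1$. Then
$$\lambda(C_k)=\tau\lambda(A_k)/\lambda(B_k)\ge s_k,\qquad s_{k+1}=s_k\lambda(C_k)\ge s_k^2 .$$
Hence $\lambda(C_k)\ge s^{2^k}$. Write $C_k=\gamma\prod L_a$. The mean of $\log C_k$ is $\log\gamma$ and the mean of $C_k$ is 1, so $\gamma\le1$ by Jensen's inequality. Thus $\prod|a|=\lambda(C_k)/\gamma\ge s^{2^k}$. There are at least $2^k$ roots, and so their moduli have geometric mean at least $s$. The inequality of arithmetic and geometric means completes the proof. ∎

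The last fraction in (2.1) will be expanded with the help of the following observation.

**Lemma 2.3** Let $G_1,\dots,G_m$ be positive polynomials whose values at a point $b$ are nonzero and have arguments $\theta_i\in(-\pi,\pi)$. If $\sum|\theta_i|\ge2\pi$, then some convex combination of subproducts of $G_1\cdots G_m$, the empty product included, vanishes at $b$.

Proof: The $\theta_i$ of one sign, say the positive ones, have a sum of absolute value at least $\pi$. Multiply the corresponding factors in turn until the accumulated argument first reaches $\pi$. The last two partial products have arguments $\sigma$ and $\sigma'$ at $b$ with $\sigma<\pi\le\sigma'<\sigma+\pi$. Hence $-1$ is a nonnegative combination of their values. Add the empty product and normalize. ∎

## 2.3 The Characterization

**Theorem 2.1** Let $f=B/A$ be a strictly positive ARMA$(p,q)$ density with $q<p$, and let $\varepsilon=\min B/\max B$. Then $f$ is an AR mixture, and for an absolute constant $K$
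$$N(f)\le K\Big(p\log\frac{2p}{\varepsilon}+\log\frac1{|\alpha_p|}\Big). \tag{2.4}$$

Proof: We may assume $q\ge1$ and, after rescaling $f$, $\max B=1$. If $\lambda(B)<\varepsilon/8$, write $B$ as the sum of the two polynomials $\frac12B\pm\frac\varepsilon4\cos qx$ and treat each separately. At the cost of doubling the number of terms, we may therefore apply Lemma 2.2 with $\eta=\varepsilon/32$ and $\rho=4p/\eta$. The integer $n\ge q$ is chosen below.

Let $b$ be a root of $B_n$. By (2.3), the ordinary polynomial $z^qB_n$ has modulus at least $\eta$ at the origin and on the circle, and the moduli of its coefficients sum to at most $2p$. Its derivative is thus bounded by $4p^2$ in the disc. It follows that
$$\frac2\rho=\frac{\eta}{2p}\le|b|\le1-\frac{\eta}{4p^2}.$$
For a root $a$ of $C_k$ we then have $|a/b|<1/2$, so that $|L_a(b)|\le9/4$ and $|\arg L_a(b)|<\pi/3$. With $\omega=|b|/b$,
$$\operatorname{Im}L_a(b)=-(|b|^{-1}-|b|)\operatorname{Im}(\omega a).$$
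Also $(\operatorname{Im}\omega a)^2=\frac12|a|^2-\frac12\operatorname{Re}(\omega^2a^2)$. Summing over the roots of $C_k$ and using (2.2), we obtain
$$\sum|\arg L_a(b)|\ge\frac{\eta}{9p^2}\sum(\operatorname{Im}\omega a)^2\ge\frac{\eta}{9p^2}\,(2^{k-1}s^2-1). \tag{2.5}$$
Now $\lambda(A)=|\alpha_p|$ and $\|A\|_\rho\le(4\rho)^p$, so $s\ge\eta|\alpha_p|/(16n(4\rho)^p)$. We can thus choose $n$, bounded by an expression of the form (2.4), so that the right side of (2.5) is at least $2\pi$ for all $k\ge n-q$.

Let $b_1,\dots,b_q$ be the roots of $B_n$. By Lemma 2.3 there is a convex combination $W_i$ of positive divisors of $C_{n-i}$ with $W_i(b_i)=0$. Being real on the circle, $W_i$ also vanishes at $1/\bar b_i$, and so it is divisible by $L_{b_i}$. Therefore $W_1\cdots W_q$ is a convex combination of positive divisors of $A_n$ which is divisible by $B_n$.

The polynomials modulo $B_n$ form a real vector space of dimension $2q$. By Carathéodory's theorem, some convex combination $\sum w_jD_j$ of at most $2q+1$ of these divisors is still divisible by $B_n$. Write it as $B_nH$. Then $H$ is a positive polynomial and
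$$\frac{B_n}{A_n}=\sum_j\frac{w_j}{H\cdot(A_n/D_j)} . \tag{2.6}$$
Together, (2.1) and (2.6) express $B/A$ as a sum of at most $n+2q+1$ AR terms. ∎

The full converse of the mixture theorem now follows.

**Theorem 2.2** A nonuniform ARMA$(p,q)$ density $f$ is an AR mixture if and only if $q\le p$, $f_*$ is real, and
$$0\le f_*<\min_{|z|=1}f .$$

Proof: An AR term of positive order is positive on the circle and vanishes at $z=0$. In an AR mixture, $f_*$ is therefore the sum of the constant terms, and the conditions are necessary. If they hold, $f-f_*=(B-f_*A)/A$ has a positive numerator of degree less than $p$, and Theorem 2.1 applies to a multiple of it. ∎

Two consequences deserve mention. First, the mixture argument for ARMA densities does not extend to $q>p$, although the large sample theory of Hart and Gray holds $p$ fixed and lets $q$ grow.

Second, the components of an AR mixture are far from being identified. Let $f$ be as in Theorem 2.1, let $g$ be *any* nonuniform AR density, and let $0<\gamma<\min(f/g)$. Then $f-\gamma g$ is positive on the circle and vanishes at $z=0$. Hence $f$ has a finite mixture representation in which $g$ appears with weight $\gamma$.

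# CHAPTER III

# THE CASE OF REAL COEFFICIENTS

## 3.1 Introduction

For a real time series the spectral density is even, and the components must be even as well. Symmetrizing a given mixture does not achieve this, since the even part of an AR density is in general not autoregressive. There is in fact a further obstruction.

## 3.2 The Condition on Real Roots

**Theorem 3.1** Let $f=B/A$ be an even ARMA$(p,q)$ density with $q<p$. Then $f$ is a finite sum of even AR terms if and only if

(a) $B$ is positive, and

(b) for every real root $b$ of $B$ there is a real root $a$ of $A$, of the same sign, with $|a|>|b|$.

Proof: Even polynomials are ordinary real polynomials, of the same degree, in $t=\cos x=(z+1/z)/2$. Let $J=(t_-,t_+)$ be the largest open interval containing $[-1,1]$ on which $A$ does not vanish. The map $a\mapsto(a+1/a)/2$ takes the punctured unit disc one-to-one onto $\mathbb C\setminus[-1,1]$. It is real only for real $a$, where its modulus decreases as $|a|$ increases. Since $A$ and $B$ have no common zero, (a) and (b) together say that $B>0$ on $J$.

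Suppose $f=\sum1/P_j$ with each $P_j$ even and positive. Let $J'$ be the largest open interval containing $[-1,1]$ on which all the $P_j$ are positive. Then $f$ is finite and positive on $J'$, and it tends to $+\infty$ at each finite endpoint of $J'$. Hence $J'=J$, and the conditions are necessary.

Conversely, let $B>0$ on $J$. We first remove the real zeros of $B$. If any lie to the left of $J$, the product of the corresponding factors $t-t_i$ is an ordinary polynomial in $y=t-t_-$ whose coefficients are all positive. Separating even and odd powers of $y$, we write it as $U+yV$, with $U$ and $V$ positive on the whole real line. Treat the zeros to the right of $J$ in the same way, using $t_+-t$.

Now multiply out, and cancel the factors $t-t_-$ and $t_+-t$ against $A$. This writes $f$ as a sum of at most four fractions. Each has a denominator positive on $[-1,1]$, and a numerator of lower degree which is positive for all real $t$. We may thus assume that $B$ has no real roots, that $q\ge2$, and that $B\le1$.

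By continuity of roots, we can choose $\delta\in(0,1)$ and an $\eta$ admissible in Lemma 2.2 with the following property. Whatever $n$ and $\rho$ are, every root $b$ of $B_n$ satisfies
$$|b|\ge\delta,\qquad|\operatorname{Im}(b+1/b)|\ge\delta .$$
Take $\rho=\max(4p/\eta,\,6/\delta^3)$. Split $C_k$ into even factors, namely $L_a$ for real $a$ and $L_aL_{\bar a}$ for conjugate pairs. Since $|a/b|\le1/6$, their arguments at $b$ lie in $(-\pi,\pi)$, and
$$|\log L_a(b)+a/b+\bar ab|\le2|a|^2/\delta^2 .$$
Within each even factor, the quantities $a/b+\bar ab$ add up to $(b+1/b)\sum\operatorname{Re}a$.

Put $\Sigma=\sum|a|^2$, the sum being over all roots of $C_k$. By (2.2),
$$\sum|\operatorname{Re}a|\ge\rho\sum(\operatorname{Re}a)^2\ge\rho(\Sigma/2-1).$$
The absolute values of the arguments of the even factors therefore total at least
$$\delta\rho(\Sigma/2-1)-2\Sigma/\delta^2\ \ge\ \Sigma-\delta\rho\ \ge\ 2^ks^2-\delta\rho .$$
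As $s$ is a constant divided by $n$, this exceeds $2\pi$ for all $k\ge n-q$ once $n$ is large.

Assign a different such $C_k$ to each conjugate pair $b,\bar b$ of roots of $B_n$. Lemma 2.3 gives a convex combination of even positive divisors of that $C_k$ which vanishes at $b$. It also vanishes at $\bar b$, so it is divisible by $L_bL_{\bar b}$. The product of these combinations equals $B_nH$ with $H$ even and positive. Formulas (2.1) and (2.6) now consist of even AR terms. ∎

The remaining orders are handled as in Theorem 2.2. No representation exists if $q>p$. If $q=p\ge1$, one exists exactly when $f_*>0$ and $f-f_*$ satisfies (a) and (b).

A centered stationary Gaussian process is determined by its spectrum, and the spectra of independent processes add. Theorem 3.1 is therefore the statement about processes made in the Summary, with (a) expressing invertibility. For instance, a real ARMA(2,1) process with nonreal autoregressive roots is never a finite sum of independent real autoregressions. If it is invertible, its normalized spectrum is nonetheless an AR mixture by Theorem 2.1.

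# CHAPTER IV

# THE ORDERS OF THE COMPONENTS

## 4.1 Introduction

We return to complex coefficients. The construction of Chapter II uses few components, but their orders are very high. If more components are allowed, the orders can be bounded in terms of root multiplicities alone.

**Theorem 4.1** Let $f=B/A$ be a nonuniform AR mixture, and let $\mu$ be the largest multiplicity of a root of $A$. Then $f$ is a finite mixture of AR densities of order at most $\max(3,\mu+1)$. For no $\mu\ge1$ can this bound be lowered.

The proof is by separation. A linear functional which is nonnegative on the admissible components will be shown to come from an analytic function with nonnegative real part.

Let $g$ be rational, real and finite on the circle, and zero at the origin. Write the principal part of $g(w)/w$ at a point $a$ with $0<|a|<1$ as
$$\sum_{j\ge0}\kappa_{a,j}(g)(w-a)^{-j-1}.$$
These coefficients determine $g$, because its poles are symmetric about the circle. The sum $\sum_a\kappa_{a,0}(g)$ is the mean of $g$ on the circle, and so it is real. For an AR term we have
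$$\frac1{w\,L_{a_1}(w)\cdots L_{a_k}(w)}=\frac{w^{k-1}}{\prod_i(w-a_i)(1-\bar a_iw)}. \tag{4.1}$$

We say that three complex numbers *surround the origin* if 0 is interior to their convex hull. This property is preserved by taking reciprocals and by multiplying by a common nonzero number. For all triples $u_1,u_2,u_3$ close enough to such a triple, there is a single constant $K$ such that
$$\operatorname{Re}(u_i\xi)\ge-M\ \ (i=1,2,3)\quad\text{implies}\quad|\xi|\le KM. \tag{4.2}$$
Finally, since $L_b(a)=(a-b)(1-\bar ba)/a$, there are triples of points $b$ arbitrarily near $a$ for which the values $1/L_b(a)$ surround the origin.

## 4.2 Proof of the Upper Bound

By Theorem 2.2 we may subtract $f_*$, and so assume that $f>0$ and $f_*=0$. Let $Z$ be the set of roots of $A$. The Fourier coefficients $\hat f(v)$ decay geometrically. We can therefore choose $r$, with $\max_Z|a|<r<1$, so close to 1 that
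$$f_r(\theta)=\sum_v\hat f(v)r^{-|v|}e^{iv\theta}>0\quad\text{for all }\theta. \tag{4.3}$$
Fix $r'\in(r,1)$ and let $\Omega=\{0<|w|<r'\}$. Let $\mathcal G$ consist of the terms

(i) $1/(L_{a_1}\cdots L_{a_k})$, with $1\le k\le3$ and distinct $a_i\in\Omega$;

(ii) $1/(L_a^{j+1}L_b)$, with $a\in Z$, $1\le j<\mu$ and $b\in\Omega\setminus\{a\}$.

Their orders are at most $\max(3,\mu+1)$. Suppose that $f$ is not a finite nonnegative combination of them. We consider functionals
$$\ell(g)=\operatorname{Re}\Big\{\sum_a\kappa_{a,0}(g)F(a)+\sum_{a\in Z}\sum_{1\le j<\mu}\kappa_{a,j}(g)F_j(a)\Big\}, \tag{4.4}$$
in which the $F(a)$ and $F_j(a)$ are arbitrary complex numbers. Adding an imaginary constant to $F$ does not change $\ell$.

*Step 1. A priori bounds.* We claim that there are a finite set $S_0$, with $Z\subset S_0\subset\Omega$, and a constant $K$ with the following property. If $S_0\subset S\subset\Omega$, and $\ell\ge0$ on the members of $\mathcal G$ with roots in $S$, then, with $M=\max_{S_0}|F|$,
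$$|a^2F(a)|\le KM\quad(a\in S),\qquad|F_j(a)|\le KM\quad(a\in Z). \tag{4.5}$$

Let $|a_0|\le r'$, and let $\theta_0=\arg(-a_0)$, chosen arbitrarily if $a_0=0$. For $\theta=\theta_0,\ \theta_0\pm\pi/3$ and a small fixed $h>0$, the points $b=a_0+he^{i\theta}$ and $c=a_0+2he^{i\theta}$ lie in $\Omega$. Let $g=1/(L_aL_bL_c)$. By (4.1), as $a\to a_0$ the coefficients $\kappa_{b,0}(g)$ and $\kappa_{c,0}(g)$ stay bounded, while
$$a^{-2}\kappa_{a,0}(g)\to\frac{e^{-2i\theta}(1+O(h))}{2h^2(1-|a_0|^2)^3}.$$
The three limits surround the origin. By (4.2), $|a^2F(a)|$ is bounded, for $a$ near $a_0$, by a constant times the maximum of $|F|$ over the six points $b,c$. Cover the disc $|a_0|\le r'$ by finitely many such neighborhoods, and put all the corresponding points into $S_0$. This gives the first bound.

For each $a\in Z$, add to $S_0$ the point $a$ and three points $b$ for which the values $1/L_b(a)$ surround the origin. For a term of type (ii),
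$$\kappa_{a,j}\Big(\frac1{L_a^{j+1}L_b}\Big)=\frac{a^j}{(1-|a|^2)^{j+1}L_b(a)}. \tag{4.6}$$
The second bound follows from (4.2) by induction on $j$.

*Step 2. Separation.* For finite $S\supset S_0$, the members of $\mathcal G$ with roots in $S$ generate a closed cone which does not contain $f$. Farkas' lemma, applied in the coordinates $\kappa_{a,j}$, gives a functional (4.4) which is nonnegative on this cone and negative at $f$.

Subtract an imaginary constant so that $F$ is real at a fixed point $a^\circ\in S_0$. By (4.5), $M\ne0$, and we scale so that $M=1$. Extend $F$ by zero outside $S$. The bounds (4.5) and Tychonoff's theorem give a pointwise limit along a subnet as $S$ increases. We obtain a locally bounded function $F$ on $\Omega$ and numbers $F_j(a)$ such that
$$\ell\ge0\text{ on }\mathcal G,\qquad\ell(f)\le0,\qquad\max_{S_0}|F|=1,\qquad\operatorname{Im}F(a^\circ)=0. \tag{4.7}$$

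*Step 3. $F$ is locally Lipschitz.* Square brackets will denote divided differences. Fix $a_0\in\Omega$ and three points $c$ for which the values $1/L_c(a_0)$ surround the origin. For distinct $a,b$ near $a_0$ put
$$\chi(w)=\frac{w}{(1-\bar aw)(1-\bar bw)L_c(w)} .$$
Since $F$ is locally bounded,
$$0\le\ell\Big(\frac1{L_aL_bL_c}\Big)=\operatorname{Re}\,(\chi F)[a,b]+O(1)=\operatorname{Re}\{\chi(a)F[a,b]\}+O(1).$$
As $a,b\to a_0$, the three values of $\chi(a)$ tend to a triple which surrounds the origin. By (4.2), $F[a,b]$ is bounded near $a_0$.

*Step 4. $F$ is analytic.* By Rademacher's theorem, $F$ is real-differentiable at almost every $a\in\Omega$. At such a point take $b=a+he^{i\theta}$ and $c=a+ihe^{i\theta}$, and let $h\downarrow0$. Then
$$F[a,b]-F[a,c]\to2e^{-2i\theta}\,\bar\partial F(a),\qquad hF[a,b,c]\to(1+i)e^{-3i\theta}\,\bar\partial F(a).$$
Put $\psi(w)=w^2/\{(1-\bar aw)(1-\bar bw)(1-\bar cw)\}$. By (4.1), the Leibniz rule and Step 3,
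$$0\le\ell\Big(\frac1{L_aL_bL_c}\Big)=\operatorname{Re}\,(\psi F)[a,b,c]=\operatorname{Re}\{\psi(a)F[a,b,c]\}+O(1).$$
Multiplying by $h$ and passing to the limit gives
$$\operatorname{Re}\{(1+i)a^2e^{-3i\theta}\,\bar\partial F(a)\}\ge0$$
for every $\theta$. Hence $\bar\partial F(a)=0$. A locally Lipschitz function with $\bar\partial F=0$ almost everywhere is analytic, by Weyl's lemma.

Next, $\ell(1/L_a)\ge0$ says that $\operatorname{Re}F(a)\ge0$. By (4.5), the origin is at worst a pole of $F$, and a pole is incompatible with $\operatorname{Re}F\ge0$. So $F$ is analytic in $|w|<r'$.

*Step 5. $F_j(a)=F^{(j)}(a)/j!$ for $a\in Z$.* Otherwise take the least $j$ for which $\Delta=F_j(a)-F^{(j)}(a)/j!$ is nonzero. For $g=1/(L_a^{j+1}L_b)$ with $b$ near $a$, the residue theorem gives
$$\ell(g)=\operatorname{Re}\frac1{2\pi i}\oint_{|w|=r}F(w)g(w)\frac{dw}w+\operatorname{Re}\{\Delta\,\kappa_{a,j}(g)\}.$$
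The integral stays bounded as $b\to a$. By (4.6), the last term tends to $-\infty$ along a suitable direction of approach. This contradicts (4.7).

*Step 6. Conclusion.* By Step 5 and the residue theorem, followed by expansion of $F$ in its power series,
$$\ell(f)=\operatorname{Re}\frac1{2\pi i}\oint_{|w|=r}F(w)f(w)\frac{dw}w=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}F(re^{i\theta})\,f_r(\theta)\,d\theta .$$
Since $\ell(f)\le0$, (4.3) forces $\operatorname{Re}F=0$ on $|w|=r$. Thus $F$ is an imaginary constant. This contradicts the last two conditions of (4.7), and the upper bound is proved. ∎

## 4.3 Sharpness of the Bound

The functions below are positive for small $\delta>0$ and vanish at $z=0$. After normalization they are therefore AR mixtures.

For $\mu\ge2$ take $f=1/L_a-\delta/L_a^\mu$. The only AR terms of order at most $\mu$ with a pole of order $\mu$ at $a$ are the positive multiples of $1/L_a^\mu$. They give that pole the wrong sign, so order $\mu+1$ is needed.

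For $\mu=1$ take $f=1/L_b-\delta/L_a$ with $|b|<|a|$. Suppose that $f$ is a sum of terms of order at most 2. None of them is a multiple of some $1/L_c^2$, since its double pole could not cancel. Let $c$ have the largest modulus among the roots of the terms. As $a$ is such a root, $|c|\ge|a|$, and so $\kappa_{c,0}(f)\le0$.

On the other hand, if $c'\ne c$ and $0<|c'|\le|c|$, then
$$\operatorname{Re}L_{c'}(c)=|c'|\Big\{|c'|+\frac1{|c'|}-\Big(|c|+\frac1{|c|}\Big)\cos\arg\frac{c'}c\Big\}>0 .$$
A term with root $c$ has $\kappa_{c,0}$ equal to a positive multiple of 1 or of $1/L_{c'}(c)$. Hence $\operatorname{Re}\kappa_{c,0}(f)>0$, a contradiction. This completes the proof of Theorem 4.1. ∎

# CHAPTER V

# THE NUMBER OF COMPONENTS, AND A SUMMARY

## 5.1 A Lower Bound

The bound (2.4) grows as the density approaches zero at some point. We now show that some growth is unavoidable, even when the components may have arbitrary orders.

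**Lemma 5.1** Let $P$ be an ordinary polynomial of degree $n>0$ which is positive on the real line, and let $E=\{u>0:uP'(u)/P(u)\le-1\}$. Then
$$\int_E\frac{du}u\le2\log(1+n).$$

Proof: Let $w_i$ be the $n/2$ zeros of $P$ in the lower half-plane, and put
$$\Phi(w)=1+\sum_i\frac{2w}{w-w_i}.$$
For real $u$ we have $\operatorname{Re}\Phi(u)=1+uP'(u)/P(u)$. In the closed upper half-plane, $\operatorname{Im}(\Phi(w)/w)<0$ for $w\ne0$. Hence the principal branch of $\log\Phi$ is analytic there, and $\arg\Phi(u)/u<0$ for real $u\ne0$.

Also $\Phi(0)=1$ and $\Phi(\infty)=1+n$. Integrating $\log\Phi(w)/w$ around a large half-disc and taking imaginary parts gives
$$\int_{-\infty}^{\infty}\frac{|\arg\Phi(u)|}{|u|}\,du=\pi\log(1+n).$$
On $E$ we have $|\arg\Phi|\ge\pi/2$, and the result follows. ∎

**Theorem 5.1** Fix a denominator $A$ of degree $p\ge2$. Let $f_\varepsilon$ be the density proportional to
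$$\frac{\varepsilon\cos^2(x/2)+\sin^2(x/2)}{A}.$$
There are positive constants $K_1$ and $K_2$, depending only on $A$, such that for $0<\varepsilon\le1/2$
$$K_1\sqrt{\log(1/\varepsilon)}\le N(f_\varepsilon)\le K_2\log(1/\varepsilon).$$

Proof: The upper bound is Theorem 2.1, whose proof does not require lowest terms.

Suppose $f_\varepsilon=\sum_{j=1}^m1/T_j$, where the $T_j$ are positive polynomials of degrees $d_1\le\dots\le d_m$. Here $d_1\ge1$, since $f_\varepsilon$ vanishes at $z=0$. The nonzero function
$$f_\varepsilon-\sum_{j<k}\frac1{T_j}=\sum_{j\ge k}\frac1{T_j}$$
vanishes at $z=0$ to order at least $d_k$. It is also a polynomial divided by $AT_1\cdots T_{k-1}$, so this order is at most $p+d_1+\dots+d_{k-1}$. By induction, every $d_k$ is at most $D=2^{m-1}p$.

Put $u=\tan(x/2)$. Then $T_j=P_j(u)/(1+u^2)^{d_j}$, where $P_j$ is an ordinary polynomial of degree $2d_j$ which is positive on the real line. Moreover
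$$u\frac{d}{du}\log f_\varepsilon=\frac{2u^2}{\varepsilon+u^2}+O(u),$$
with a constant depending only on $A$. The left side is thus at least $3/2$ for $3\sqrt\varepsilon\le u\le u_0$, where $u_0>0$ depends only on $A$.

At each $u$, that left side is a convex combination of the numbers
$$u\frac{d}{du}\log\frac1{T_j}=\frac{2d_ju^2}{1+u^2}-\frac{uP_j'}{P_j}.$$
Let $u_1=\min\{u_0,(4D)^{-1/2}\}$. Every $u$ with $3\sqrt\varepsilon\le u\le u_1$ then satisfies $uP_j'/P_j\le-1$ for some $j$. Lemma 5.1 gives
$$\log\frac{u_1}{3\sqrt\varepsilon}\le2m\log(1+2D),$$
which is also true if there is no such $u$. Hence $\log(1/\varepsilon)\le Km^2$, with $K$ depending only on $A$. ∎

## 5.2 A Summary

The following results have been proved.

(1) A nonuniform ARMA$(p,q)$ density is a finite mixture of AR densities exactly when $q\le p$ and $0\le f_*<\min f$. For $q<p$, strict positivity is the only condition.

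(2) For an even density with $q<p$, the components can be taken to have real coefficients exactly when, in addition, every real root of the numerator is exceeded in modulus by a real root of the denominator of the same sign.

(3) With complex coefficients, components of order at most $\max(3,\mu+1)$ suffice for every AR mixture, where $\mu$ is the largest multiplicity of a root of its denominator. This bound is sharp for every $\mu$.

(4) The number of components admits no bound in terms of $p$ and $q$ alone. For a fixed denominator of degree $p\ge2$, complex coefficients, and $q<p$, its worst-case growth as $\varepsilon=\min B/\max B\to0$ lies between the orders $\sqrt{\log(1/\varepsilon)}$ and $\log(1/\varepsilon)$.

We have not closed the gap in (4), and we have not determined the analog of (3) for real coefficients.

# LIST OF REFERENCES

Bloom, T. F. and van Doorn, W. (2026). "Optimal bounds for the length and number of unit fraction representations," arXiv:2611.33241.

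Epstein, N. (2024). "Rational functions as sums of reciprocals of polynomials," American Mathematical Monthly, 131.

Erdős, P. (1950). "Az $1/x_1+\dots+1/x_n=a/b$ egyenlet egész számú megoldásairól," Matematikai Lapok, 1, 192-210.

Granados-Garcia, G., Fiecas, M., Shahbaba, B., Fortin, N. J., and Ombao, H. (2022). "Brain waves analysis via a non-parametric Bayesian mixture of autoregressive kernels," Computational Statistics and Data Analysis, 174.

Granger, C. W. J. and Morris, M. J. (1976). "Time series modelling and interpretation," Journal of the Royal Statistical Society Series A, 139, 246-257.

Hart, J. D. and Gray, H. L. (1981). "On ARMA probability density estimation," Technical Report No. 156, Department of Statistics, Southern Methodist University.

Hindmarsh, A. C. (1968). "Pick's conditions and analyticity," Pacific Journal of Mathematics, 27, 527-531.

Kato, S. and Jones, M. C. (2013). "An extended family of circular distributions related to wrapped Cauchy distributions via Brownian motion," Bernoulli, 19, 154-171.

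Loomis, L. H. (1946). "A note on the Hilbert transform," Bulletin of the American Mathematical Society, 52, 1082-1086.

Piccolo, D. (1988). "A note about conditions for ARMA processes decompositions," Statistica, 48, 3-8.

Soto-Vásquez, D., Cuevas-Pacheco, F., Motta, G., and Sobolewska, M. (2026). "Decomposing the spectral density function of an ARMA process," arXiv:2610.14384.
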